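# Parallel decomposition of stochastic nonlinear programs with incomplete recourse in a nearly optimal number of passes

Claude

*Autonomous unpublished manuscript*

Birge and Rosa gave a finite termination theorem for the decomposition of bounded convex multistage stochastic programs with linear links between periods and an interior point. In this paper, we give a different decomposition method with an explicit bound and no interior point assumption. On any finite scenario tree, it either proves infeasibility or finds a policy that costs at most $\varepsilon$ more than the optimum and violates no normalized linear constraint by more than $\delta$. The number of parallel passes is $1/\delta$ times one logarithm, and the dimension, the horizon, the number of scenarios and $\varepsilon$ enter only through that logarithm. If the linear constraints have a Slater point, we obtain an exactly feasible policy. We also show that every method with messages of polynomial length needs order $1/\delta$ passes in the worst case, even when the dimension and the horizon are polylogarithmic in $1/\delta$.

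**Keywords:** Decomposition, incomplete recourse, parallel computation, communication complexity, stochastic programming.

## 1 Introduction

When recourse is incomplete, a single unlikely scenario can make a first-period decision infeasible. A decomposition method must then control the constraints in every scenario, and a small average violation is not enough. This is hard to do quickly because the number of scenarios typically grows exponentially with the horizon.

Birge and Rosa [5, theorem 1] state that nested decomposition stops after finitely many iterations for all optimality and feasibility tolerances $\varepsilon,\delta>0$. They assume an interior point and give no bound on the number of iterations. To restore exact feasibility, their method may solve subproblems as large as the whole tree.

We strengthen this result by changing the method. In one *pass*, all nodes of the scenario tree solve a single-period convex subproblem in parallel and exchange vectors with their neighbors. Scale the variables to $[0,1]$ and the $M$ linear constraints of the deterministic equivalent to have $\ell_1$ norm at most one. Let $\Delta$ bound the range of the expected cost. For $\varepsilon>0$ and $0<\delta\le1$, we show that

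$$
K=\left\lceil \frac4\delta\,\log_2\frac{16M(1+\Delta/\varepsilon)}{\delta}\right\rceil \tag{1}
$$

passes suffice. No interior point, recourse assumption, Lipschitz constant or Lagrange multiplier is needed.

In section 2, we review earlier work and formulate the problem. In section 3, we prove (1). We also obtain exact feasibility, still from single-period subproblems, when some policy satisfies the linear constraints with slack $\sigma>0$. The count is then of order $\Delta/(\sigma\varepsilon)$ times a logarithm. In section 4, we show that neither power can be improved by methods with messages of polynomial length, even at the price of polynomial factors in the dimension and the horizon. Section 5 shows that our method can be run with such messages.

## 2 Decomposition for stochastic nonlinear programming

Quantitative results for cutting plane decomposition came well after [5]. The bounds of Lan [11] and Zhang and Sun [21] are exponential in the state dimension and require Lipschitz recourse functions or an exact penalty. Leclère [12] obtains polynomial dependence on the horizon for the sampled method, again with exponential dependence on the dimension. Barros et al. [4] remove the dimension for deterministic problems, but their bound is doubly exponential in the horizon. Barros and Guigues [3] treat strongly convex stochastic problems.

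Other methods work on the whole tree. Barrier decomposition [22] converges linearly, with an iteration bound that grows as a power of the number of scenarios. For linear programs, Cslovjecsek et al. [7] obtain polylogarithmic parallel time, with an exponent that is exponential in the number of variables along a scenario. The usual estimates for progressive hedging [17] and primal–dual splitting [6] depend on an optimal multiplier and measure infeasibility in a Euclidean norm. Converting them to a guarantee in every scenario loses a power of the number of scenarios.

The closest result is that of Sherman [19], refined by Jambulapati and Tian [10]. It solves linear inequalities over a box to uniform accuracy $\delta$ in about $\delta^{-1}\log M$ iterations. We claim no new rate for that case, and the idea of weighting a primal quadratic by dual quantities is Sherman's. Our method allows arbitrary compact convex sets and convex costs, depends only logarithmically on $\varepsilon$, and uses only local updates.

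Its basic step is the diagonally scaled primal–dual step of Pock and Chambolle [6, 16], analyzed as in He and Yuan [8]. The added ingredient is a rule that raises the penalty of each constraint with its multiplier. Related rules appear in the exponential multiplier method [20] and in distance-based step sizes [9].

We work with the deterministic equivalent on a tree with $T$ periods and $N$ nodes. Node $v$ has probability $p_v$, predecessor $a(v)$, and a decision $x_v$ with at most $n$ components. The program is

$$
\begin{aligned}
z^*=\text{minimize}\quad & F(x)=\sum_v p_v f_v(x_v)\\
\text{subject to}\quad & A_jx\le b_j,\qquad j=1,\dots,M,\\
& x\in X=\prod_v X_v .
\end{aligned}\tag{P}
$$

We put $z^*=+\infty$ if (P) is infeasible. Our assumptions are the following.

- Each $X_v$ is a nonempty compact convex subset of a unit cube.
- Each $f_v$ is convex and continuous on $X_v$, and a bound $\Delta\ge\max_XF-\min_XF$ is known.
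- Each row $A_j$ belongs to one node $v$, involves only $x_v$ and $x_{a(v)}$, and satisfies $\|A_j\|_1\le1$.

The model of [5] has this form after scaling, with its nonlinear constraints placed in $X_v$. Convex nonlinear links between periods are also covered: node $v$ keeps a copy of $x_{a(v)}$, and linear rows equate the copy with the original. We do not assume serial independence.

An *$(\varepsilon,\delta)$-solution* is a point $x\in X$ with $F(x)\le z^*+\varepsilon$ and $A_jx\le b_j+\delta$ for every $j$. Thus the constraints within periods hold exactly, and $F(x)-\varepsilon$ is a lower bound on $z^*$.

For positive penalties $\rho=(\rho_j)$, write $|\rho|=\sum_j\rho_j$ and define the quadratic form

$$
Q_\rho(e,\lambda)=\sum_j\Big[\rho_j\sum_i|A_{ji}|e_i^2-2\lambda_jA_je+\frac{\lambda_j^2}{\rho_j}\Big].
$$

The second part of the next lemma is the key observation. Raising a penalty whose multiplier is large lowers $Q$ by more than the penalty rises.

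**Lemma 1**

(a) $Q_\rho$ is positive semidefinite.

(b) If $\|e\|_\infty\le1$ and $\rho'_j=\max\{\rho_j,\lambda_j/2\}$ for all $j$, then

$$
Q_{\rho'}(e,\lambda)+3|\rho'|\le Q_\rho(e,\lambda)+3|\rho| .
$$

*Proof*
The Cauchy–Schwarz inequality and $\|A_j\|_1\le1$ give $(A_je)^2\le\sum_i|A_{ji}|e_i^2$. Hence the $j$th term of $Q_\rho$ is at least $(\rho_jA_je-\lambda_j)^2/\rho_j$, which proves (a).

For (b), suppose $\rho'_j>\rho_j$, so that $\lambda_j=2\rho_j'$. Since $\sum_i|A_{ji}|e_i^2\le1$, the change in the $j$th term is at most

$$
(\rho'_j-\rho_j)\Big(1-\frac{\lambda_j^2}{\rho_j\rho'_j}\Big)\le-3(\rho'_j-\rho_j).
$$

The terms with $\rho'_j=\rho_j$ do not change. □

## 3 Solution procedure

The algorithm uses positive weights $\pi_j$ that sum to one. Unless stated otherwise, $\pi_j=1/M$.

**Decomposition with Rising Penalties (DRP)**

**Step 1** Choose $x^0\in X$. Set $\lambda_j^0=0$ and $\rho_j^0=\varepsilon\pi_j/2$ for all $j$, and set $k=0$.

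**Step 2** For every scalar variable $i$, put $c_i=\sum_j\lambda_j^kA_{ji}$ and $d_i=\sum_j\rho_j^k|A_{ji}|$. In parallel, each node $v$ finds a solution $x_v^{k+1}$ of

$$
\min_{x_v\in X_v}\ p_vf_v(x_v)+\sum_{i\text{ in }v}\Big[c_ix_i+\frac{d_i}2(x_i-x_i^k)^2\Big].
$$

**Step 3** For each of its rows, each node computes $r_j^k=A_j(2x^{k+1}-x^k)-b_j$ and sets

$$
\lambda_j^{k+1}=\max\{0,\ \lambda_j^k+\rho_j^kr_j^k\},\qquad
\rho_j^{k+1}=\max\{\rho_j^k,\ \lambda_j^{k+1}/2\}.
$$

**Step 4** Increase $k$ by one. If $k<K$, with $K$ given by (1), return to step 2.

**Step 5** Let $\bar x^k=(x^1+\dots+x^k)/k$. If $A_j\bar x^k\le b_j+\delta$ for all $j$, return $\bar x^k$. Otherwise, declare (P) infeasible.

Steps 2 and 3 form one pass. The subproblems in step 2 are always feasible, so no feasibility cuts or multiperiod repairs are needed. The multipliers need not stay bounded.

We analyze the algorithm in two lemmas. Lemma 2 shows that the total penalty grows at most linearly. Lemma 3 shows that a persistently violated constraint has an exponentially growing penalty. In both, (P) is assumed feasible and $x^*$ is an optimal solution.

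**Lemma 2**

For every $k\ge1$,

$$
2\sum_{l=1}^k\big(F(x^l)-z^*\big)+3|\rho^k|\le2\varepsilon .
$$

*Proof*
Consider one pass from $(x,\lambda,\rho)$ to $(x^+,\lambda^+,\rho^+)$. Put $e=x^+-x^*$, $h=x^+-x$, $u=\lambda^+-\lambda$, $D=\operatorname{diag}(d_i)$ and $R=\operatorname{diag}(\rho_j)$.

In step 2, compare $x^+$ with points on the segment from $x^+$ to $x^*$ that tend to $x^+$. Convexity of $F$ gives

$$
F(x^+)-z^*\le-\lambda^{\top}Ae-h^{\top}De. \tag{2}
$$

Step 3 gives $\lambda_j^+u_j/\rho_j=\lambda_j^+r_j$, whether or not $\lambda_j^+=0$. Since $Ax^*\le b$, we have $r\le A(e+h)$. As $\lambda^+\ge0$, it follows that

$$
0\le(\lambda^+)^{\top}A(e+h)-(\lambda^+)^{\top}R^{-1}u. \tag{3}
$$

Adding (2) and (3) yields

$$
F(x^+)-z^*\le-\big[h^{\top}De-u^{\top}Ae-(\lambda^+)^{\top}Ah+(\lambda^+)^{\top}R^{-1}u\big].
$$

The bracket is the symmetric bilinear form of $Q_\rho$ at $(e,\lambda^+)$ and $(h,u)$. It therefore equals

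$$
\tfrac12\big[Q_\rho(e,\lambda^+)-Q_\rho(x-x^*,\lambda)+Q_\rho(h,u)\big].
$$

Let $V^l=Q_{\rho^l}(x^l-x^*,\lambda^l)+3|\rho^l|$. Dropping $Q_\rho(h,u)\ge0$ and applying lemma 1(b), we obtain

$$
2\big(F(x^{l+1})-z^*\big)\le V^l-V^{l+1}.
$$

Now sum over $l$, and use $V^k\ge3|\rho^k|$ and $V^0\le4|\rho^0|=2\varepsilon$. □

**Lemma 3**

For every row $j$ and every $k\ge1$,

$$
k\,(A_j\bar x^k-b_j)\le3+2\log_2(\rho_j^k/\rho_j^0).
$$

*Proof*
We omit the index $j$ on $r$, $\lambda$ and $\rho$. We have $\lambda^l\le2\rho^l$ by construction, and

$$
r^l\le A_j(x^{l+1}-x^*)+A_j(x^{l+1}-x^l)\le2.
$$

Hence $\lambda^{l+1}\le4\rho^l$, so $\rho^{l+1}/\rho^l\in[1,2]$. On this interval, $y-1\le\log_2y$. Therefore

$$
\begin{aligned}
r^l\le\frac{\lambda^{l+1}-\lambda^l}{\rho^l}
&=\frac{\lambda^{l+1}}{\rho^{l+1}}-\frac{\lambda^l}{\rho^l}+\frac{\lambda^{l+1}}{\rho^{l+1}}\Big(\frac{\rho^{l+1}}{\rho^l}-1\Big)\\
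&\le\frac{\lambda^{l+1}}{\rho^{l+1}}-\frac{\lambda^l}{\rho^l}+2\log_2\frac{\rho^{l+1}}{\rho^l}.
\end{aligned}
$$

Summation gives $\sum_{l<k}r^l\le2+2\log_2(\rho^k/\rho^0)$. The left side equals $k(A_j\bar x^k-b_j)+A_j(x^k-x^0)$, and $A_j(x^k-x^0)\ge-1$. □

**Theorem 1**

Under the assumptions of section 2, let $\varepsilon>0$ and $0<\delta\le1$. If (P) is feasible, then for any weights $\pi$ and every $k\ge1$,

$$
F(\bar x^k)\le z^*+\frac\varepsilon k,\qquad
\sum_j\pi_j\,2^{\,k(A_j\bar x^k-b_j)/2}\le4\Big(1+\frac{k\Delta}\varepsilon\Big). \tag{4}
$$

With $\pi_j=1/M$, DRP stops after the $K$ passes given by (1). It either returns an $(\varepsilon,\delta)$-solution or correctly declares (P) infeasible.

*Proof*
The first inequality follows from lemma 2 and convexity. Since $F(x^l)\ge z^*-\Delta$, lemma 2 also gives $3|\rho^k|\le2\varepsilon+2k\Delta$. By lemma 3, the sum in (4) is at most

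$$
2^{3/2}\sum_j\pi_j\frac{\rho_j^k}{\rho_j^0}=2^{3/2}\,\frac{2|\rho^k|}{\varepsilon}\le4\Big(1+\frac{k\Delta}\varepsilon\Big).
$$

Now take $\pi_j=1/M$ and put $G=4M(1+\Delta/\varepsilon)$. Then (4) gives $K(A_j\bar x^K-b_j)\le2\log_2(GK)$ for every $j$. Using $\log_2y\le y$ with $y=K\delta/4$, and then (1), we find

$$
2\log_2(GK)\le\frac{K\delta}2+2\log_2\frac{4G}\delta\le K\delta .
$$

So a feasible program always passes the test in step 5, and its output is an $(\varepsilon,\delta)$-solution. If an infeasible program passes the test, the cost condition holds trivially. □

We next recover exact feasibility. Say that (P) has *margin* $\sigma\in(0,1]$ if some $x^\circ\in X$ satisfies $A_jx^\circ\le b_j-\sigma$ for all $j$. An interior point of the deterministic equivalent gives a positive margin. The assumption in [5] is worded scenario by scenario, whereas here a single nonanticipative policy is required. No interior is needed for the sets $X_v$.

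**Corollary 1**

Suppose that (P) has margin $\sigma$ and $0<\varepsilon\le\Delta$. Without knowledge of $\sigma$, an exactly feasible policy and a lower bound on $z^*$ within $\varepsilon$ of its cost can be found in

$$
O\Big(\frac\Delta{\sigma\varepsilon}\log\frac{2M\Delta}{\sigma\varepsilon}\Big)
$$

passes.

*Proof*
For $\delta=1,\frac12,\frac14,\dots$, run DRP twice with tolerances $(\varepsilon/4,\delta)$. The first run uses the right-hand sides $b_j$ and returns a point $x'$. The second uses $b_j-\delta$. Stop if it returns a point $x''$ with $F(x'')\le F(x')+3\varepsilon/4$. Then $x''$ is feasible, and $F(x')-\varepsilon/4$ is the required lower bound.

Let $\alpha=\varepsilon/(4\Delta)$ and suppose $\delta\le\alpha\sigma$. The point $(1-\alpha)x^*+\alpha x^\circ$ is feasible for the second run, so that run returns a point with $F(x'')\le z^*+\varepsilon/2$. The point $(1-\alpha)x'+\alpha x^\circ$ is feasible for (P), so $z^*\le F(x')+\varepsilon/4$. The stopping test therefore holds. Summing (1) over the values of $\delta$ used gives the bound. □

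The number of scenarios disappears altogether if a small probability of violation is allowed. This is useful when a continuous distribution is discretized more and more finely, as in [5, section 4].

**Corollary 2**

Suppose that (P) is feasible, all $p_v$ are positive, and each node has at most $\bar m$ rows. Take $\pi_j$ proportional to the probability of the node that owns row $j$. Then the probability of the scenarios along which $\bar x^k$ violates some row by more than $\delta$ is at most

$$
4T\bar m\,(1+k\Delta/\varepsilon)\,2^{-k\delta/2}.
$$

*Proof*
The node probabilities sum to $T$, so $\pi_j\ge p_v/(T\bar m)$ for each row of node $v$. By (4), the rows violated by more than $\delta$ have total weight at most $4(1+k\Delta/\varepsilon)2^{-k\delta/2}$. Apply the union bound. □

## 4 A lower bound on the number of passes

One might hope to improve the power of $\delta$ by exchanging Hessians, solving harder subproblems, or accepting polynomial factors in $n$ and $T$. We show that none of these helps in the worst case.

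Known lower bounds for linearly constrained first-order methods [15] and for distributed optimization [1] restrict the operations a method may use, and their dimension grows with the number of iterations. We use communication complexity instead, as Assadi, Karpov and Zhang [2] did for low-dimensional linear programs.

A *$B$-bit method* has one processor per node, which initially knows its own set, cost and rows. In each pass, every processor performs an arbitrary computation and posts at most $B$ bits that all processors can read. Shared randomness is allowed. The method *succeeds* if the root finally outputs a decision that extends to a solution of the required quality. The model includes any nested cutting plane method whose messages fit in $B$ bits per node. It excludes subproblems that pool the full data of several nodes without communicating them.

We reduce from pointer chasing [14]. Alice holds a map $\phi_A$ and Bob a map $\phi_B$, each from $\{1,\dots,m\}$ to itself. They apply $L$ maps to the starting pointer $1$, alternately and beginning with $\phi_A$, and must report whether the final pointer is odd. We use the following result.

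**Pointer chasing bound** (Mao, Yang and Zhang [13, theorem 1.2])
There is an absolute constant $c_0\in(0,1]$ with the following property. Consider a deterministic protocol with at most $L-1$ alternating messages, Alice speaking first. If it is correct with probability at least $2/3$ for independent uniformly random maps, then it communicates at least $c_0m/L$ bits in the worst case.

In our construction, each period composes a map with itself, as in Savitch's recursion [18]. The difficulty is that convex constraints admit mixtures of pointers, and a naive composition squares the factor by which errors are amplified. We prevent this by using a Reed–Solomon code to send different pointers to mostly different successor nodes.

Fix integers $T\ge2$ and $B\ge1$, and put

$$
L=2^{T-1},\qquad \kappa=4T+\lceil\log_2(2B/c_0)\rceil .
$$

Let $q$ be the least power of two with $q\ge8T\kappa$. Set $\theta=\kappa/q$ and $\gamma=(1+\theta)/(1-\theta)$. Then $\gamma\le1+2/(8T-1)$, so

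$$
\gamma^3\le\gamma^{2T}\le e^{8/15}<2. \tag{5}
$$

Identify the $m=q^\kappa$ pointers with the polynomials $\omega$ of degree less than $\kappa$ over $\mathbb F_q$. Call the points of $\mathbb F_q^2$ *cells*, and let $\chi(\omega)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of $\omega$. Each graph has $q$ cells, and two distinct graphs share at most $\theta q$ cells. Put

$$
\psi(\omega,\omega')=(1,\chi(\omega),\chi(\omega')).
$$

For a vector $(w,y,y')$ of the same shape, define the linear forms

$$
H_\omega(w,y)=w-\frac{\chi(\omega)^{\top}y}q,\qquad
\ell_{\omega,\omega'}(w,y,y')=H_{\omega'}(w,y')-2H_\omega(w,y).
$$

The coefficients of $\ell_{\omega,\omega'}$ have $\ell_1$ norm $4$. If $(w,y,y')=\int\psi\,d\nu$ for a nonnegative measure $\nu$ on pairs of pointers, then

$$
(1-\theta)\,\nu(\text{first}\ne\omega)\le H_\omega(w,y)\le\nu(\text{first}\ne\omega). \tag{6}
$$

The same holds for $H_\omega(w,y')$ and the second pointer.

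The program is as follows. The random data of periods $2,\dots,T$ are independent. In each period they are uniformly distributed over the $2q^2$ pairs $(i,\tau)$, where $i\in\{1,2\}$ and $\tau$ is a cell.

- A decision in a period $t<T$ is generated by a nonnegative measure $\mu$ of mass at most one on triples $(\omega_0,\omega_1,\omega_2)$. It consists of a *head* and one *block* for each pair $(i,\tau)$:
$$
\text{head}=\int\psi(\omega_0,\omega_2)\,d\mu,\qquad
\text{block}(i,\tau)=\int\chi_\tau(\omega_{i-1})\,\psi(\omega_{i-1},\omega_i)\,d\mu .
$$
The set $X_v$ is the polytope of all such decisions.
- At the root, $\mu$ may charge only triples with $\omega_0=1$ and $\omega_2$ odd. The cost of the program is $-w_1$, where $w_1$ is the mass of the root measure, that is, the first coordinate of its head.
- A node in a period $2\le t<T$ with outcome $(i,\tau)$ requires its head to equal block $(i,\tau)$ of its predecessor. Each coordinate gives two rows, with coefficients $\pm\frac12$.
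- A node in period $T$ with outcome $(i,\tau)$ has a dummy decision. For every pointer $\omega$, it imposes the row $\frac14\ell_{\omega,\phi_{1,i}(\omega)}\le0$ on block $(i,\tau)$ of its predecessor. Here $\phi_{1,1}=\phi_A$ and $\phi_{1,2}=\phi_B$.

The zero policy is feasible, and only the last period depends on the two maps. Say that a node in period $t$ has *height* $T-t$, and define

$$
\phi_{h+1,1}=\phi_{h+1,2}=\phi_{h,2}\circ\phi_{h,1}.
$$

The final pointer is then $\phi_{T,1}(1)$.

**Lemma 4**

If the final pointer is odd, there is a feasible policy with $w_1=1$.

*Proof*
At height $h\ge1$, the *correct triple from $\omega$* is $(\omega,\phi_{h,1}(\omega),\phi_{h+1,1}(\omega))$. Give the root unit mass on the correct triple from $1$. Whenever a node of height $h$ has zero measure or unit mass on a correct triple, its block $(i,\tau)$ is either zero or of the form $\psi(\omega,\phi_{h,i}(\omega))$.

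If $h>1$, give the corresponding successor zero measure or unit mass on the correct triple from $\omega$, respectively. Its head then equals the block.

If $h=1$, a zero block satisfies all rows. For the block $\psi(\omega,\phi_{1,i}(\omega))$, the form indexed by $\omega$ vanishes, and every other form is at most $1-2(1-\theta)\le0$. □

**Lemma 5**

If the final pointer is even and $x\in X$ violates no row by more than $\delta\ge0$, then $w_1\le24L\delta$.

*Proof*
Put $\eta_h=12\delta(2\gamma^2)^{h-1}-8\delta$. We show by induction that, at every node of height $h\ge1$,

$$
\ell_{\omega,\phi_{h,i}(\omega)}\big(\text{block}(i,\tau)\big)\le\eta_h\qquad\text{for all }\omega,\ i,\ \tau. \tag{7}
$$

For $h=1$, this follows from the rows of the last period, since $\eta_1=4\delta$.

Assume (7) at a node of height $h$, and let $\mu$ generate its decision. Fix any correct triple $(\omega_0^*,\omega_1^*,\omega_2^*)$ and put $E_i=\mu(\omega_i\ne\omega_i^*)$. For $i\in\{1,2\}$, apply (7) with $\omega=\omega_{i-1}^*$ to each of the $q$ cells $\tau$ on the graph of $\omega_{i-1}^*$.

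Each of these blocks includes all triples with $\omega_{i-1}=\omega_{i-1}^*$. By (6), each therefore satisfies

$$
H_{\omega_i^*}(w,y')\ge(1-\theta)\,\mu(\omega_{i-1}=\omega_{i-1}^*,\ \omega_i\ne\omega_i^*)\ge(1-\theta)(E_i-E_{i-1}).
$$

A triple with $\omega_{i-1}\ne\omega_{i-1}^*$ is included in at most $\theta q$ of these blocks. By (6), the average of $H_{\omega_{i-1}^*}(w,y)$ over them is at most $\theta E_{i-1}$. Averaging (7) thus gives

$$
(1-\theta)(E_i-E_{i-1})\le2\theta E_{i-1}+\eta_h .
$$

Hence $E_i\le\gamma(E_{i-1}+\eta_h)$, and so

$$
E_2\le\gamma^2E_0+2\gamma^2\eta_h. \tag{8}
$$

For the head $(w,y,y')$, (6) gives $H_{\omega_2^*}(w,y')\le E_2$ and $E_0\le\gamma H_{\omega_0^*}(w,y)$. With (5) and (8), this yields

$$
\ell_{\omega_0^*,\omega_2^*}(\text{head})\le2\gamma^2\eta_h .
$$

The matching block of the predecessor differs from this head by at most $2\delta$ in each coordinate. The value of $\ell_{\omega_0^*,\omega_2^*}$ on that block is therefore at most $2\gamma^2\eta_h+8\delta\le\eta_{h+1}$. Since $\omega_0^*$ was arbitrary, the induction is complete.

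At the root, take $\omega_0^*=1$, so that $E_0=0$. The final pointer is even and the root charges only odd $\omega_2$, so $E_2=w_1$. By (8) and (5),

$$
w_1\le2\gamma^2\eta_{T-1}\le12\delta(2\gamma^2)^{T-1}\le24L\delta .\qquad\square
$$

**Theorem 2**

Let $T\ge2$ and $B\ge1$ be integers, and put $L=2^{T-1}$ and $\Lambda=T+\log_2B$. For each task below, there is a family of feasible $T$-period programs (P) with serially independent data, linear costs, polyhedral sets $X_v$, and

$$
\Delta\le2,\qquad n=O(\Lambda^8),\qquad \log M=O(\Lambda\log\Lambda).
$$

Every $B$-bit method that succeeds with probability at least $2/3$ on each member of the family needs at least $L-1$ passes in the worst case.

(a) The task is to find a $(\frac12,\delta)$-solution, where $\delta\le1/(100L)$.

(b) The task is to find an exactly feasible $\varepsilon$-optimal solution when all members have margin $\sigma$, where $0<\sigma\le1/(4T)$, $0<\varepsilon\le\frac12$ and $\sigma\varepsilon\le1/(200L)$.

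*Proof*
We first show that a successful root decision reveals the parity of the final pointer.

For (a), use the programs above. If the final pointer is odd, lemma 4 forces $w_1\ge\frac12$. If it is even, lemma 5 forces $w_1\le0.24$.

For (b), give each node an extra variable $s_v\in[0,1]$. Replace each row $A_jx\le0$ of node $v$ by $\frac12(A_jx-4\sigma s_v)\le0$, and add the row $\frac12(s_v-s_{a(v)})\le0$ at every node but the root. All rows still have norm at most one. Use the cost $s_1-2\varepsilon w_1$, where $s_1$ is the extra variable of the root. Zero measures, with $s_v=1-(t-1)/(2T)$ in period $t$, show that the margin is at least $\sigma$.

If the final pointer is odd, lemma 4 with $s=0$ gives $z^*\le-2\varepsilon$, so every $\varepsilon$-optimal policy has negative cost. If it is even, a feasible policy violates the original rows by at most $4\sigma s_1$. Lemma 5 then gives $w_1\le96L\sigma s_1$, so the cost is at least $s_1(1-192L\sigma\varepsilon)\ge0$. In both cases the cost is determined by the root decision.

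Now suppose that a method uses $P\le L-2$ passes. Alice simulates the last-period nodes with $i=1$, and Bob those with $i=2$. Both simulate all other nodes, whose data do not depend on the maps. Alice first sends her postings for pass 1. Bob then sends his for passes 1 and 2, Alice sends hers for passes 2 and 3, and so on. After at most $P+1\le L-1$ messages, both know the root decision and hence the parity, with probability at least $2/3$.

Fixing the best value of the shared randomness gives a deterministic protocol with this success probability on uniformly random maps. It uses at most $NBL$ bits. Since $N\le(2q^2)^T\le q^{3T}$ and $L^2\le q^T$, we have

$$
NBL^2/c_0\le q^{4T}B/c_0<q^\kappa=m .
$$

This contradicts the pointer chasing bound.

Finally, $\kappa=O(\Lambda)$ and $q<16T\kappa=O(\Lambda^2)$. The size estimates follow from $n\le(2q^2+1)^2+1$ and $M\le N(m+4q^2+3)$. □

Take $\delta=1/(100L)$. Then part (a) gives $\Omega(1/\delta)$ passes, while theorem 1 gives $O(\delta^{-1}\Lambda\log\Lambda)$ on the same programs. Likewise, part (b) gives $\Omega(1/(\sigma\varepsilon))$ when $\sigma\varepsilon=1/(200L)$, which matches corollary 1 up to its logarithm.

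With $B=2^{T^2}$, the quantities $n$, $T$ and $\log M$ are all polylogarithmic in $1/\delta$. Consequently, no method whose messages have length polynomial in $n$, $T$, $\log M$ and $1/\delta$ can guarantee

$$
\operatorname{poly}(n,T,\log M)\,\delta^{-a}
$$

passes for any $a<1$.

## 5 Parallel implementation

In one pass of DRP, a node sends its predecessor its contributions to the predecessor's coefficients $c_i$ and $d_i$. It sends its own decision to its successors. This is at most $3n$ numbers, however many rows the node owns. Only the final test involves the whole tree.

These numbers can be rounded, so the method belongs to the model of section 4. Round each contribution to $c_i$ or $d_i$ upward to a multiple of $\varepsilon/(2Nn)$. The errors total at most $\varepsilon$, and the factors that multiply them in (2) are at most one in absolute value. So (2) holds with an extra $\varepsilon$ on the right.

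Transmit each decision to accuracy $\delta/12$, and subtract $\delta/4$ from each computed residual. The residual used in step 3 then lies in $[r_j-\delta/2,\ r_j]$. Inequality (3) is unchanged, and lemma 3 holds with $b_j+\delta/2$ in place of $b_j$ on its left side.

For a feasible program, the proof of theorem 1 now gives a $(2\varepsilon,3\delta/2)$-solution, with $\Delta+\varepsilon$ in place of $\Delta$ in (1). The transmitted coefficients are at most $2|\rho^k|=O(K(\Delta+\varepsilon))$ in absolute value before rounding. Each number therefore needs only $O\big(\log(NnK(1+\Delta/\varepsilon)/\delta)\big)$ bits.

## 6 Conclusion

For bounded convex programs on finite scenario trees, we replaced finite termination by an explicit bound that needs no interior point and uses only single-period subproblems. The bound is $1/\delta$ times a logarithm of the remaining data. With a positive margin in the linear constraints, the same method gives exactly feasible policies. Both counts are optimal up to polylogarithmic factors in the regimes of theorem 2.

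The upper bounds concern DRP and give no estimate for the cutting plane method of [5]. The lower bound lets the horizon grow logarithmically with $1/\delta$, so it does not exclude faster convergence on a fixed tree. We do not know whether the factor $\log M$ in (1) is necessary, and we have not tested the method numerically.
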